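# Critical Reference Rates for PD Attitude Tracking on $SO(3)$ with Missing or Inexact Feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude tracking is considered for a PD law on $SO(3)$ whose feedforward term is omitted or is computed from an inexact inertia matrix. Let $k_P$ be the proportional gain, let $\Delta$ be the difference between the extreme eigenvalues of the uncompensated inertia, and let $\Omega_c=\sqrt{k_P/\Delta}$. For undisturbed steady spins and any positive derivative gain, $\Omega_c$ is the exact rate below which one equilibrium attracts almost all solutions, whatever the spin axis. For arbitrary references with bounded acceleration and a sufficiently large derivative gain, the corresponding threshold lies between $0.97\,\Omega_c$ and $\Omega_c$. It equals $\Omega_c$ if the middle eigenvalue lies in the middle third between the extremes or equals the largest one. It can also be strictly smaller: for one rigid body, a periodic reference of rate at most $0.99\,\Omega_c$ holds an open set of solutions at errors above $165^\circ$.

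## 1 Introduction

Attitude controllers written in terms of rotation matrices avoid the singularities and ambiguities of other representations [1]. No continuous time-invariant feedback stabilizes an attitude globally [2], so the usual goal is convergence from almost every initial state. A PD law achieves this for a fixed target. For a moving target, it is normally supplemented by a feedforward term which depends on the inertia matrix.

Several works have sought to remove this dependence. In [3], Lyapunov estimates give sufficient conditions for tracking with a model-independent quaternion PD law. In [4], the inertia is dispensed with when the target is fixed, and in [5], it is estimated by additional controller states. In [6], the omitted feedforward terms are absorbed into an *extended disturbance*, which a quaternion PD law attenuates in the $H_\infty$ sense.

Aslam and Haydar [7] carry the last approach over to $SO(3)$. Their gain condition does not involve the reference, and they suggest that feedforward might be better left out when the inertia is poorly known. However, the extended disturbance depends on the state, and their state penalty vanishes when the body is at rest relative to the reference with an error of $180^\circ$. The $H_\infty$ inequality therefore leaves a basic question open: *how fast may the reference rotate before this controller stops tracking it almost globally?*

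General robustness results do not supply the answer. Almost global input-to-state stability is established in [8] for sufficiently small perturbations of systems whose unstable equilibria are isolated. Here the unperturbed unstable equilibria form a surface. Explicit bounds for attitude kinematics are obtained in [9], but for an input which does not depend on the attitude. It is precisely the attitude dependence of the uncompensated torque which can stabilize a half-turn. We are not aware of an earlier sharp rate threshold for this loop.

In this paper, we determine the threshold exactly for steady spins, for all positive gains. For arbitrary references with bounded acceleration and large derivative gain, we determine it to within 3% for every body, and exactly for a class of bodies with nonempty interior. We also show that steady spins are not always the worst references. The proofs use singular perturbation ideas [10], contraction metrics [11], density functions [9, 12], and indefinite quadratic forms on tangent vectors [13]. The counterexample mixes stable and unstable directions, as in vibrational control [14].

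Section 2 collects standard facts and notation, and Section 3 formulates the problem. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Sections 7 and 8 contain the two longer proofs.

## 2 Preliminaries

### 2.1 Convergence and Relaxation

**Lemma 1.** *Let $\dot z=X(z)$ be a real-analytic system on an analytic Riemannian manifold.*

*(a) [15, 16] Suppose that $\mathcal L$ is analytic and $\dot{\mathcal L}\le-c(|X|^2+|\nabla\mathcal L|^2)$, with $c>0$, on a compact forward invariant set. Then every solution in this set converges to an equilibrium, and every local minimizer of $\mathcal L$ in its interior is Lyapunov stable.*

*(b) [17] Consider the equilibria whose linearization has an eigenvalue with positive real part. The initial states of solutions which converge to one of them form a set of measure zero.*

*(c) [18] Suppose that $z_*$ lies on a smooth curve of equilibria, that zero is a simple eigenvalue at $z_*$, and that the other eigenvalues have negative real parts. Then each solution starting near $z_*$ converges exponentially to a point of the curve.*

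Part (a) is the usual bound on trajectory length obtained from the Łojasiewicz inequality. Part (b) follows from the center-stable manifold theorem and a countable covering.

**Lemma 2 [19].** *Consider a smooth control-affine system on a compact manifold, over a bounded time interval, and a compact set $U$ of control values. The flow of any measurable control with values in the convex hull of $U$ is a limit, uniform in time and initial state, of flows of piecewise constant controls with values in $U$.*

### 2.2 Notation

We write $\hat xy=x^\times y=x\times y$, and $\vee$ inverts the hat map. For a symmetric matrix $B$, let $\operatorname{osc}B=\lambda_{\max}(B)-\lambda_{\min}(B)$ and $\bar B=2B-\operatorname{tr}[B]I$. The matrix norm is the spectral norm.

A tangent vector $R\hat x$ to $SO(3)$ is identified with $x$ and has length $|x|$. Gradients, Hessians and volume refer to this metric, which has constant curvature $1/4$. For $R=\exp(\theta\hat n)$, with $|n|=1$ and $0\le\theta\le\pi$, the configuration error function and error vector are

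$$\Psi=\tfrac12\operatorname{tr}[I-R]=1-\cos\theta,\qquad e_R=\nabla\Psi=n\sin\theta .$$

Since $\theta$ is the distance from $I$,

$$\begin{aligned}\nabla^2\theta&=\tfrac12\cot(\theta/2)\,(I-nn^\top),\qquad 0<\theta<\pi,\\ \nabla^2\Psi&=\cos\theta\,nn^\top+\cos^2(\theta/2)\,(I-nn^\top)\ \ge\ \cos\theta\,I.\end{aligned}\tag{2.1}$$

## 3 Problem Formulation

A rigid body with attitude $R_b$ and inertia $J>0$, and its reference $R_d$, obey

$$\dot R_b=R_b\hat\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau+d,\qquad \dot R_d=R_d\hat w .$$

The reference rate $w$ is continuously differentiable, and the disturbance $d$ is continuous. Define

$$R=R_d^\top R_b,\qquad v=R^\top w,\qquad \eta=\omega-v,$$

so that $(R,\eta)$ is the tracking error. We use the control law of [7], with gains $k_P,k_D>0$ and a constant symmetric inertia estimate $J_0$:

$$\tau=-k_Pe_R-k_D\eta+\eta\times\bar J_0v+v\times J_0v+J_0R^\top\dot w .$$

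The choice $J_0=0$ gives the PD law without feedforward. Let $D=J-J_0$ be the uncompensated inertia. As in [7], the identity $J(a\times b)+Ja\times b+a\times Jb=\operatorname{tr}[J]\,a\times b$ gives the closed loop

$$\begin{aligned}\dot R&=R\hat\eta,\\ J\dot\eta&=-k_Pe_R-k_D\eta-\eta\times(J\eta+\bar Dv)+Dv\times v-DR^\top\dot w+d .\end{aligned}\tag{3.1}$$

Choose body axes $e_1,e_2,e_3$ in which $D=\operatorname{diag}(D_1,D_2,D_3)$ with $D_1\le D_2\le D_3$. We assume that $\Delta=D_3-D_1>0$. For a rate bound $\Omega$, put

$$\Omega_c=\sqrt{k_P/\Delta},\qquad \mu=\Omega^2/\Omega_c^2 .$$

Zero error is generally not a solution of (3.1). The natural form of almost global tracking is therefore convergence to a single steady-state response.

**Definition 3.** Fix $J$, $J_0$ and $k_P$, and let $d=0$. The loop *entrains at rate* $\Omega$ if, for every $A>0$, there is $k_D^0$ with the following property. For each $k_D\ge k_D^0$ and each reference with $|w|\le\Omega$ and $|\dot w|\le A$, the solutions from a set of initial states of full measure converge to one another. The *critical rate* $\Omega^*$ is the supremum of such $\Omega$.

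Our goal is to find $\Omega^*$ and the size of the steady-state error. In the proofs, we divide the second equation of (3.1) by $k_P$, and so take $k_P=1$.

## 4 Almost Global Tracking on $SO(3)$

### 4.1 Centrifugal Potential

Let $F=\frac12v\cdot Dv$, regarded as a function of $R$. Differentiating along $R\exp(s\hat x)$ gives its gradient and Hessian:

$$m=Dv\times v,\qquad h=\hat v^\top D\hat v+\tfrac12(Dvv^\top+vv^\top D)-(v\cdot Dv)I.\tag{4.1}$$

Both are linear in $D$ and in $vv^\top$, and both vanish for $D=I$. Since $v\cdot hv=0$, we have $\lambda_{\min}(h)\le0\le\lambda_{\max}(h)$. Define

$$\Gamma=\max_{|v|=1}\sqrt{(\operatorname{osc}h)^2+|m|^2},\qquad \Lambda=2D_3-D_1-D_2 .$$

**Lemma 4.** *For $|v|=1$,*

$$|m|\le\Delta/2,\qquad \|h\|^2+|m|^2\le\Delta^2,\qquad \operatorname{tr}h\ge-\Lambda+3|m|^2/\Delta .\tag{4.2}$$

*Moreover, $\Gamma^2\le\frac98\Delta^2$. The stronger bound $\Gamma\le\Delta$ holds if*

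$$\tfrac13\Delta\le D_2-D_1\le\tfrac23\Delta.\tag{4.3}$$

*Proof.* Put $B=D_3I-D$. Then $\operatorname{tr}h=\operatorname{tr}D-3v\cdot Dv=-\Lambda+3v\cdot Bv$ and $|m|^2\le|Bv|^2\le\Delta\,v\cdot Bv$. This proves the trace bound.

The quantities $|m|$, $(\|h\|^2+|m|^2)^{1/2}$ and $\Gamma$ are seminorms in $D$ which vanish on $I$, and

$$D=D_2I+(D_3-D_2)e_3e_3^\top-(D_2-D_1)e_1e_1^\top .$$

For the bounds valid for all $D$, it therefore suffices to take $D=aa^\top$, with $|a|=1$ and $c=a\cdot v\in[0,1]$. Then $|m|^2=c^2(1-c^2)$ and

$$h=(a\times v)(a\times v)^\top+\tfrac c2(av^\top+va^\top)-c^2I .$$

The eigenvalues of $h$ are $1-2c^2$, $c(1-c)/2$ and $-c(1+c)/2$. The first two bounds in (4.2) follow, since $(1-2c^2)^2+4|m|^2=1$ and $c^2+|m|^2\le1$. Next, $\operatorname{osc}h=\max\{c,\ 1+\frac c2-\frac32c^2\}$, and

$$\tfrac98-\left(1+\tfrac c2-\tfrac32c^2\right)^2-|m|^2=2\left(c-\tfrac14\right)^2+\tfrac14c^2(1-c)(5c-1).$$

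The right side is nonnegative for $c\ge\frac15$. For $c<\frac15$, its first term is at least $\frac1{10}(\frac14-c)$ and its second is at least $-\frac1{20}(\frac15-c)$. Hence $\Gamma^2\le\frac98\Delta^2$.

For the last claim, convexity and the symmetry $D\mapsto-D$ reduce (4.3) to one endpoint. After shifting and scaling, this is $D=\operatorname{diag}(-4,-1,5)$, with $\Delta=9$. Choose a positively oriented orthonormal basis beginning with $v$ in which

$$D=\begin{bmatrix}\alpha&\beta&0\\ \beta&p&r\\0&r&q\end{bmatrix}.\qquad\text{Then}\qquad h_0:=h+\alpha I=\begin{bmatrix}\alpha&\beta/2&0\\ \beta/2&q&-r\\0&-r&p\end{bmatrix},$$

and $\beta^2=|m|^2$. The matrix $h_0$ is traceless. As $p,q\in[-4,5]$, comparison with $D$ gives

$$\kappa:=\tfrac12\operatorname{tr}h_0^2=21-\tfrac34\beta^2,\qquad \det h_0=20+\beta^2\left(q-\tfrac p4\right)\ge20-\tfrac{21}4\beta^2 .$$

Let $\lambda$ be the middle eigenvalue of $h_0$. Then $(\operatorname{osc}h)^2=4\kappa-3\lambda^2$ and $\det h_0=\lambda(\lambda^2-\kappa)$. The desired inequality $(\operatorname{osc}h)^2+\beta^2\le81$ is thus $\lambda^2\ge1-\frac23\beta^2$.

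If it failed, we would have $|\lambda|<\sigma:=(1-\frac23\beta^2)^{1/2}\le1-\frac13\beta^2$ and $\kappa>19$. The function $s(\kappa-s^2)$ would then increase on $[0,1]$, giving

$$|\det h_0|<\sigma(\kappa-\sigma^2)\le20\sigma\le20-\tfrac{20}3\beta^2 .$$

This contradicts the lower bound on $\det h_0$. ∎

### 4.2 Auxiliary System

With $k_P=1$, let $g=-e_R+m$. This is the negative gradient of $W=\Psi-F$. Under strong damping, (3.1) will reduce to the auxiliary system

$$R'=R\,\big(g(R,w(s))+\rho(R,s)\big)^\times,\tag{4.4}$$

where the prime denotes $d/ds$, and $w$, $\rho$ and $\nabla\rho$ are continuous. A variation $x$ of a solution has covariant derivative $(H+\nabla\rho)x$, where

$$H=h-\nabla^2\Psi .$$

**Theorem 5.** *Let $k_P=1$, $\mu<1$ and $\arcsin(\mu/2)<\vartheta<\pi/6$. There is $\delta>0$ such that the following hold whenever $|w|\le\Omega$ and $|\rho|+\|\nabla\rho\|\le\delta$.*

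1. *Each solution of (4.4) either enters the forward invariant cap $\{\theta\le\vartheta\}$, or lies in the band $\{\theta>\pi-\vartheta\}$ at all times.*
2. *In the cap, $|x|/\cos\theta$ decays at an exponential rate of at least $(1-\mu)/2$.*
3. *If $\min\{\Gamma,\Lambda\}\,\Omega^2<1$, the initial attitudes of solutions which stay in the band form a set of measure zero.*

*Proof.* See Section 7. ∎

### 4.3 Steady Spins

The next result places no condition on the derivative gain.

**Theorem 6.** *Let $k_P,k_D>0$ and $d=0$, and let $w$ be constant with $|w|=\Omega$.*

1. *If $\Omega<\Omega_c$, then (3.1) has a locally exponentially stable equilibrium which attracts almost every solution. Its error angle is at most $\arcsin(\mu/2)$.*
2. *If $\Omega>\Omega_c$ and $w=\Omega e_1$, then zero error is an unstable equilibrium. Both equilibria $(\exp(\pm\theta_1\hat e_2),0)$, with $\cos\theta_1=1/\mu$, are Lyapunov stable.*
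3. *If $\Omega>\Omega_c$, $w=\Omega e_3$ and $D_2<D_3$, then a nonempty open set of solutions converges exponentially to equilibria with $\theta=\pi$.*

*Proof.* The energy $\frac12\eta\cdot J\eta+W$ has derivative $-k_D|\eta|^2$. On any of its sublevel sets, the function

$$\mathcal L=\tfrac12\eta\cdot J\eta+W+b\,\nabla W\cdot J\eta$$

satisfies $\dot{\mathcal L}\le-c(|\eta|^2+|\nabla W|^2)$ for small $b>0$. Both $|\nabla\mathcal L|$ and the vector field are $O(|\eta|+|\nabla W|)$. By Lemma 1(a), every solution converges to an equilibrium.

The linearization at an equilibrium is $J\ddot x+(k_DI+G)\dot x+Kx=0$, where $G$ is skew-symmetric and $K=\nabla^2\Psi-h$. We recall the Kelvin–Tait–Chetaev argument [20], allowing $K$ to be singular. For small $b>0$, the form $\mathcal L_2=\frac12\dot x\cdot J\dot x+\frac12x\cdot Kx+bKx\cdot J\dot x$ satisfies

$$\dot{\mathcal L}_2\le-c(|\dot x|^2+|Kx|^2)\le-c_1|\mathcal L_2| .$$

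If $K$ has a negative eigenvalue, some solution therefore grows exponentially. If $K\ge0$, then $\mathcal L_2$ is comparable to $|\dot x|^2+|Kx|^2$, so every solution converges exponentially to a point of $\ker K$. In that case, zero is a semisimple eigenvalue of multiplicity $\dim\ker K$, and the others have negative real parts.

For the first claim, an equilibrium satisfies $\sin\theta=|m|\le\mu/2$. By (4.2),

$$\|h\|^2\le\mu^2-\sin^2\theta<\cos^2\theta .$$

Thus $K>0$ if $\theta<\pi/2$, and $n\cdot Kn<0$ if $\theta>\pi/2$. A minimizer of $W$ must be of the first kind. There is only one equilibrium of that kind, by part 2 of Theorem 5 with $\rho=0$. Lemma 1(b) proves the claim.

For the second claim, $K_{22}=1-\mu<0$ at $R=I$. If $\beta\le\theta$ denotes the angle between $v$ and $w$, then

$$W+\tfrac12D_1\Omega^2\ge1-\cos\beta-\tfrac\mu2\sin^2\beta,$$

with equality for rotations about $e_2$. The right side is least at $\cos\beta=1/\mu$, so both stated attitudes minimize $W$. Since $|\nabla W|^2=O(W-\min W)$, both equilibria minimize $\mathcal L$ for small $b$, and Lemma 1(a) applies.

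For the third claim, the half-turns with axes perpendicular to $e_3$ form a circle of equilibria, on which $v=-w$. At the half-turn about $e_2$,

$$K=\operatorname{diag}\big((D_3-D_2)\Omega^2,\ \mu-1,\ 0\big).$$

Lemma 1(c) completes the proof. ∎

**Remark 7.** For $J_0=0$, the extended disturbance of [7] along the solutions in part 3 is $m-\eta\times\bar Jv$. It tends to zero exponentially, as do $e_R$, $\eta$ and the torque. Thus every signal in the $H_\infty$ inequality decays while the body settles upside down. This happens however large $k_D$ is.

### 4.4 General References

The following is the main result.

**Theorem 8.** *Fix $J$, $J_0$, $k_P$, a rate $\Omega<\Omega_c$, an acceleration bound $A$, and an angle $\vartheta$ with $\arcsin(\mu/2)<\vartheta<\pi/6$. There exist $k_D^0,\bar d>0$ such that the following hold for all $k_D\ge k_D^0$ and all signals with $|w|\le\Omega$, $|\dot w|\le A$ and $|d|\le\bar d$.*

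1. *Every solution of (3.1) is either **captured**, meaning that eventually $\theta\le\vartheta$, or **trapped**, meaning that eventually $\theta\ge\pi-\vartheta$. A nonempty open set of solutions is captured.*
2. *Any two captured solutions converge exponentially to one another.*
3. *If $\min\{\Gamma,\Lambda\}\,\Omega^2<k_P$, then almost every solution is captured.*

*Proof.* Let $k_P=1$, $\varepsilon=1/k_D$, $\bar d\le1$ and $|\eta|_J^2=\eta\cdot J\eta$. All constants below are independent of $\varepsilon$ and of the signals. From (3.1),

$$\tfrac{d}{dt}\tfrac12|\eta|_J^2\le-|\eta|^2/\varepsilon+O(|\eta|).$$

Hence, for some $c_0$, the set $\mathcal B=\{|\eta|_J\le c_0\varepsilon\}$ is forward invariant and every solution reaches it. We work in this set.

*Change of variables.* Put $p=J\eta+Dv$ and $Q=R\exp(\varepsilon\hat p)$. For small $\varepsilon$, the map $R\mapsto Q$ is a diffeomorphism which depends smoothly on $(\eta,w,\varepsilon)$ and moves points by $O(\varepsilon)$. Since $\dot v=R^\top\dot w+v\times\eta$, the reference acceleration cancels in $\dot p$:

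$$\dot p=-\eta/\varepsilon+f,\qquad f=g(R,w)+d-\eta\times(J\eta+\bar Dv)+D(v\times\eta).$$

With $\Phi=\int_0^1\exp(-r\varepsilon\hat p)\,dr$, it follows that

$$(Q^\top\dot Q)^\vee=\big(\exp(-\varepsilon\hat p)-\Phi\big)\eta+\varepsilon\Phi f .$$

The matrix multiplying $\eta$ is $\varepsilon$ times a smooth function. In the slow time $s=\varepsilon t$, we therefore have

$$Q'=Q\,\big(g(Q,w)+\rho(Q,\eta,w,d,\varepsilon)\big)^\times,\tag{4.5}$$

where $\rho$ is smooth and vanishes when $(\eta,d,\varepsilon)=0$. On $\mathcal B$,

$$|\rho|+\|\nabla_Q\rho\|=O(\varepsilon+\bar d),\qquad \partial_\eta\rho=O(1).$$

If $(x,\zeta)$ is a variation of $(Q,\eta)$, then (3.1) and (4.5) give, for small $\varepsilon$,

$$\tfrac d{dt}|x|=O\big(\varepsilon|x|+\varepsilon|\zeta|\big),\qquad \tfrac d{dt}|\zeta|_J\le-\frac c\varepsilon|\zeta|_J+O(|x|).\tag{4.6}$$

*Claims 1 and 2.* Choose $\vartheta_1$ between $\arcsin(\mu/2)$ and $\vartheta$. The estimates (7.1) and (7.2), which prove parts 1 and 2 of Theorem 5, are pointwise. They thus apply to (4.5) with the angle $\vartheta_1$ when $\varepsilon$ and $\bar d$ are small.

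The first estimate gives claim 1, and shows that $\{\theta(Q)\le\vartheta_1\}\times\mathcal B$ is forward invariant. In this set, the second gives

$$\tfrac d{dt}\big(|x|/\cos\theta(Q)\big)\le-c\varepsilon|x|+O(\varepsilon|\zeta|).$$

Together with (4.6), this shows that $|x|/\cos\theta(Q)+\varepsilon^{3/2}|\zeta|_J$ decays exponentially. Two captured solutions eventually lie in this connected set, and the length of a curve joining them then decays exponentially under the flow.

*Claim 3.* By (4.6), the cone $|\zeta|_J\le c_2\varepsilon|x|$ is forward invariant for a large constant $c_2$ and small $\varepsilon$. Fix a time $t_0$ and $\eta_0\in\mathcal B$, and follow the slice $SO(3)\times\{\eta_0\}$ from $t_0$.

Its tangent vectors stay in the cone. The map $Q(t_0)\mapsto Q(t)$ is thus a local diffeomorphism of $SO(3)$ homotopic to the identity, and hence a diffeomorphism. Consequently, the slice evolves as a graph $\eta=\Xi_t(Q)$ with $\|\Xi_t\|_{C^1}=O(\varepsilon)$, uniformly in $t$.

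Substituting this graph into (4.5) gives a system of the form (4.4). By part 3 of Theorem 5, the trapped states have measure zero in each slice. They form a closed set, so Fubini's theorem shows that they have measure zero in $SO(3)\times\mathcal B$. Finally, pull these sets back to time zero for $t_0=0,1,2,\dots$ and take their union. ∎

The condition in part 3 cannot be dropped.

**Theorem 9.** *Let $J=\operatorname{diag}(20,39,40)$, $J_0=0$, $k_P>0$ and $d=0$. There is a smooth periodic function $w_0$, with $|w_0|\le0.99\,\Omega_c$, which has the following property. For every sufficiently large $k_D$, under the reference $w(t)=w_0(k_Pt/k_D)$, a nonempty open set of solutions satisfies $\theta(t)>165^\circ$ for all $t\ge0$.*

*Proof.* See Section 8. ∎

**Corollary 10.** *For every $J$, $J_0$ and $k_P$ with $\Delta>0$, the critical rate of Definition 3 satisfies*

$$0.97\,\Omega_c<(8/9)^{1/4}\,\Omega_c\le\Omega^*\le\Omega_c .$$

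*If (4.3) holds or $D_2=D_3$, then $\Omega^*=\Omega_c$. For the body of Theorem 9, $\Omega^*\le0.99\,\Omega_c$.*

*Proof.* The two stable equilibria in part 2 of Theorem 6 give $\Omega^*\le\Omega_c$. Theorem 8 and Lemma 4 give the lower bound and the cases of equality, since $\Lambda=\Delta$ when $D_2=D_3$. In Theorem 9, the reference acceleration tends to zero as $k_D\to\infty$, and open sets of captured and trapped solutions coexist. ∎

**Remark 11.** The angle $\arcsin(\mu/2)$ in Theorems 6 and 8 cannot be reduced. Take $R=\exp(\theta\hat e_2)$ with $\theta=\arcsin(\mu/2)$, and $w=\Omega R(e_1+e_3)/\sqrt2$. Then $(R,0)$ is an equilibrium for every $k_D$.

At the other extreme, zero error is itself a solution if $d=0$ and $D\dot w+w\times Dw=0$. Under the conditions of Theorem 8, including that of part 3, the tracking error then tends to zero from almost every initial state. For $J_0=0$, these references are the torque-free motions of the body.

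### 4.5 Tuning Guidelines

In terms of PD gains, the condition of [7] for attenuation level $\gamma$ and control weight $r$ is

$$2k_P\lambda_{\max}(J)<k_D^2\,(1-r/\gamma^2).$$

It bounds $k_P$ from above. Tracking all references of rate at most $\Omega$ also requires a bound from below. If $k_P<\Delta\Omega^2$, no derivative gain is adequate. If $k_P>\sqrt{9/8}\,\Delta\Omega^2$, every derivative gain that is large enough for the given acceleration bound is adequate.

The results also give a test for the use of feedforward. An estimate $J_0$ raises $\Omega_c$, and lowers the worst-case error $\arcsin(\mu/2)$ of the strongly damped loop, exactly when

$$\operatorname{osc}(J-J_0)<\operatorname{osc}J .$$

The estimation error must therefore be compared with the asymmetry of the body, which can be much smaller than its moments of inertia.

## 5 Examples

The satellite in [7] has $J=\operatorname{diag}(10,10,8)\ \mathrm{kg\,m^2}$ and $k_P=0.9475$. Without feedforward, the two largest eigenvalues of $D$ coincide, so $\Omega^*=\Omega_c\approx0.688$ rad/s. The estimate $J_0=\operatorname{diag}(11.5,8.5,8)$ is accurate to 15% on each axis, and gives $D$ the eigenvalues $-1.5$, $0$ and $1.5$. Condition (4.3) holds, and this feedforward lowers $\Omega^*$ to about $0.562$ rad/s.

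The body $J=\operatorname{diag}(3,2,1)$ used in [4] also satisfies (4.3) when $J_0=0$, so $\Omega^*=\sqrt{k_P/2}$. At every higher rate, a steady spin about the major axis brings an open set of solutions to a $180^\circ$ error.

For the body of Theorem 9, $\Delta=20$ and $\Lambda=21$. Hence $0.975<\Omega^*/\Omega_c\le0.99$.

## 6 Conclusion

A PD law on $SO(3)$ with missing or inexact feedforward has a rate limit which an $H_\infty$ bound on the extended disturbance does not reveal. For steady spins, the limit is $\sqrt{k_P/\Delta}$. For references with bounded acceleration under strong damping, this value is correct to within 3% for all bodies, is exact for the two classes in Corollary 10, and is too large for at least one body. We have not determined $\Omega^*$ exactly outside these classes. The gain $k_D^0$ is uniform over the admissible references, but has not been computed explicitly.

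## 7 Proof of Theorem 5

By Lemma 4, $|m|\le\mu/2$ and $\|h\|^2+|m|^2\le\mu^2$.

**Claims 1 and 2.** For $\vartheta\le\theta\le\pi-\vartheta$ and small $\delta$,

$$\theta'\le-\sin\vartheta+\mu/2+\delta<0.\tag{7.1}$$

This proves claim 1. It also shows that a solution which stays in the closed band stays in the open band. The initial attitudes of such solutions therefore form a closed set $\mathcal T$.

In the cap, (2.1) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\Big(\log\frac{|x|}{\cos\theta}\Big)'&\le-\cos\theta+\|h\|+\tan\theta\,(|m|-\sin\theta)+O(\delta)\\&=\frac{-1+\|h\|\cos\theta+|m|\sin\theta}{\cos\theta}+O(\delta)\le-(1-\mu)+O(\delta).\end{aligned}\tag{7.2}$$

This proves claim 2.

**Claim 3 when $\Lambda\Omega^2<1$.** Weight the volume by the density $e^{2\cos\theta}$. For $\rho=0$, its logarithmic rate of expansion is $\operatorname{tr}H+(2\cos\theta)'$. By (4.2) and $\Delta|w|^2\le1$, this is at least

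$$-1-2\cos\theta-\Lambda\Omega^2+3|m|^2+2\sin^2\theta-2|m|\sin\theta .$$

Minimizing over $|m|$ gives the lower bound

$$1-\Lambda\Omega^2-\tfrac13(1+\cos\theta)(1+5\cos\theta),$$

which is at least $1-\Lambda\Omega^2$ in the band. For small $\delta$, the weighted volume of the image of $\mathcal T$ is therefore multiplied by an exponentially growing factor. The total volume is finite, so $\mathcal T$ has measure zero.

**Claim 3 when $\nu:=\Gamma\Omega^2<1$.** Pass to the double cover of $SO(3)$, where the band has smooth coordinates $(\theta,n)\in(\pi-\vartheta,\pi+\vartheta)\times\mathbb S^2$. Put $C=-\cos\theta>\sqrt3/2$ and $S=\sin\theta$. Write a variation as $x=\xi n+y$ with $y\perp n$, and define

$$N=\frac{\xi^2}{C^2}-\frac{|y|^2}{C}.$$

We show that $N$ grows exponentially in the cone $N>0$. For $\rho=0$, (2.1) gives

$$\begin{aligned}C'&=-S^2+S\,m\cdot n,\\ \xi'&=C\xi+n\cdot hx+\frac{S}{2(1+C)}\,m\cdot y,\\ \tfrac12(|y|^2)'&=-\frac{1-C}2|y|^2+y\cdot hx-\frac{S}{2(1+C)}\,\xi\,m\cdot y .\end{aligned}$$

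Suppose that $N\ge0$ and $x\neq0$. Scale $x$ so that $\xi=1$ at the instant considered, and put $q=C|y|^2\in[0,1]$. Substitution yields

$$\tfrac12C^3N'=b+C\,\ell\cdot hx+S\,m\cdot z,\tag{7.3}$$

where

$$b=1-\tfrac12(1-C)q,\qquad \ell=n-Cy,\qquad z=\tfrac12Cy-\left(1-\tfrac q2\right)n .$$

We have $\ell\cdot x=1-q$ and

$$L^2:=|\ell|^2|x|^2=(1+q)^2+\kappa,\qquad \kappa=q(1-C)^2/C .$$

The symmetric part of $\ell x^\top$ has eigenvalues $0$ and $\lambda_\pm=\frac12(1-q\pm L)$, with $-\lambda_+\le\lambda_-\le0$. Since $\lambda_{\min}(h)\le0\le\lambda_{\max}(h)$, it follows that

$$|\ell\cdot hx|\le\lambda_+\operatorname{osc}h .$$

Expanding $(1-q+L)^2$ and using $L\le1+q+\kappa/2$ in the cross term gives $\lambda_+^2\le1+\frac14(2-q)\kappa$. Also, $|z|^2=\frac14Cq+(1-\frac q2)^2$. Using $S^2=1-C^2$, direct expansion gives

$$b^2-C^2\left(1+\tfrac14(2-q)\kappa\right)-S^2|z|^2=\tfrac14CS^2q(1-q)\ge0 .$$

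Thus $C^2\lambda_+^2+S^2|z|^2\le b^2$. By the Cauchy–Schwarz inequality and the definition of $\Gamma$, the last two terms of (7.3) have a sum of modulus at most $\nu b$. As $b\ge\frac12$, we obtain $N'\ge(1-\nu)\xi^2$ after undoing the scaling.

The perturbation $\rho$ adds $O(\delta|x|^2)$. In the cone, $|x|^2\le3\xi^2$ and $N\le\frac43\xi^2$. Hence, for small $\delta$, there is $c>0$ such that

$$N'\ge cN\quad\text{in the band, whenever }N\ge0.\tag{7.4}$$

Suppose now that two distinct points of the lift of $\mathcal T$ lie on one meridian $\{n=n_0\}$, and transport the arc between them by the flow. Initially, $N>0$ along the arc. While the arc remains in the band, (7.4) keeps $N$ positive, so $\theta$ is strictly monotone along it. All its values of $\theta$ then lie between those of its endpoints. Since the endpoints never reach the boundary of the band, neither does the arc.

Thus (7.4) holds along the arc for all time. The difference between the endpoint angles is the integral of $|\xi|\ge C\sqrt N$ over the arc parameter, so it tends to infinity. This is impossible. Each meridian therefore contains at most one point of the lift of $\mathcal T$, and Fubini's theorem completes the proof. ∎

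## 8 Proof of Theorem 9

We construct an exponentially stable periodic solution of the auxiliary system near the half-turns. The following lemma will be used twice.

**Lemma 12.** *Let $\mathcal G$ be a semigroup of invertible matrices on a Euclidean space, with no nonzero proper invariant subspace. Let $e$ be a unit vector, and suppose that $\Sigma\mathcal G\Sigma=\mathcal G$ for $\Sigma=2ee^\top-I$. Suppose also that $\mathcal G$ contains a connected set $\mathcal C$ of matrices $X=\operatorname{diag}(a,X_\perp)$, block diagonal on $\mathbb Re\oplus e^\perp$ with $a>0$, on which $\|X_\perp\|/a$ takes arbitrarily small and arbitrarily large values. Then $e\cdot Pe=0$ for some $P\in\mathcal G$.*

*Proof.* Suppose otherwise. For $K,L\in\mathcal G$, write $K^\top e=\alpha e+k$ and $Le=\beta e+l$, with $k,l\perp e$. Then $\alpha\beta\ne0$, and neither of

$$e\cdot KXLe=a\alpha\beta+k\cdot X_\perp l,\qquad e\cdot KX\Sigma L\Sigma e=a\alpha\beta-k\cdot X_\perp l$$

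vanishes on $\mathcal C$. Their product is positive when $\|X_\perp\|/a$ is small, and hence on all of $\mathcal C$. Thus $|k\cdot X_\perp l|<a|\alpha\beta|$ on $\mathcal C$.

By irreducibility, the vectors $K^\top e$ span the whole space, as do the vectors $Le$. Finitely many $k$, and finitely many $l$, therefore span $e^\perp$. It follows that $\|X_\perp\|/a$ is bounded, a contradiction. ∎

**Step 1: the relaxed system.** After scaling, and subtracting a multiple of $I$ from $D$, we may take in (4.4)

$$|w|\le1,\qquad D=\mu\operatorname{diag}(0,\ 0.95,\ 1),\qquad \mu=0.9801 .$$

Let $\rho=0$, and replace $ww^\top$ by a control $M$ in the convex hull $\{M\ge0,\ \operatorname{tr}M\le1\}$. With $V=R^\top MR$ and $(i,j,k)$ cyclic, (4.1) becomes

$$\begin{aligned}m_i&=(D_j-D_k)V_{jk},\\ h_{ii}&=-(D_j-D_k)(V_{jj}-V_{kk}),\\ h_{jk}&=\tfrac12(D_j+D_k-2D_i)V_{jk}.\end{aligned}\tag{8.1}$$

Along a chosen solution we prescribe $V$, and then regard $M=RVR^\top$ as a fixed function of time. In body coordinates, variations obey $x'=Hx-\frac12g\times x$.

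Let $R_0=\exp(\pi\hat e_2)$. A *loop* is a piecewise continuous control together with a solution from $R_0$ to $R_0$ in the set $\{\cos\theta<0,\ |\sin\theta|\le\frac14\}$. The transition matrices of the variational equation over loops form a semigroup $\mathcal S$.

A loop is *planar* if $R=\exp(\theta\hat e_2)$ and $V_{12}=V_{23}=0$ throughout; here $\theta$ may exceed $\pi$. Planar loops give a subsemigroup $\mathcal S_0$. Its elements have the form $X=\operatorname{diag}(a,X_E)$ on $\mathbb Re_2\oplus E$, where $a>0$ and $E=\operatorname{span}(e_1,e_3)$.

If $\Sigma\in SO(3)$ is diagonal, the map $(R,M)\mapsto(\Sigma R\Sigma,\Sigma M\Sigma)$ preserves loops and planar loops. Both semigroups are therefore invariant under conjugation by $\Sigma$.

In planar motion, $\theta'=-\sin\theta+\mu V_{13}$. Taking $V_{11}=V_{33}=\frac12$ and $V_{13}=(\sin\theta\pm\frac15)/\mu$ gives $\theta'=\pm\frac15$ on the whole permitted arc. We may interrupt any planar loop at a variable time and return to $R_0$ in this way. The resulting matrices join its transition matrix continuously to $I$, so $\mathcal S_0$ is connected.

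**Step 2: irreducibility.** Consider a loop which travels to a point, rests there for a time $T$, and returns. Its transition matrix has the form $U_2e^{TH}U_1$. If a subspace $\mathcal V$ is invariant under these matrices for all $T\ge0$, then $U_1\mathcal V$ is invariant under $H$. It thus suffices to find a resting point at which the available matrices $H$ have no common nonzero proper invariant subspace.

For $\mathcal S_0$ acting on $E$, rest at $\sin\theta=\frac14$. Take $V_{13}=1/(4\mu)$, $V_{22}=0$ and $V_{11}=V_{33}=r\in[0.3,0.5]$. Then $H_{13}$ is a nonzero constant, while $H_{33}-H_{11}=\mu r$ varies. There is no common invariant line in $E$.

For $\mathcal S$, note that the $D_i$ are distinct. By (8.1), off-diagonal perturbations of $V=I/3$ produce every small velocity at a half-turn. We can thus travel to, and return from, a half-turn whose axis $n$ has no zero component. Resting there with $V=0$ or $V=e_3e_3^\top$ gives

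$$H=nn^\top\qquad\text{or}\qquad H=nn^\top-\mu\operatorname{diag}(0.05,\ 1,\ 0).$$

A common invariant subspace must be a coordinate subspace invariant under $nn^\top$. Hence it is $\{0\}$ or $\mathbb R^3$.

**Step 3: contracting $E$.** Resting at $R_0$ for a time $T$, with $V=e_3e_3^\top$ or $V=e_2e_2^\top$, acts on $E$ as

$$\operatorname{diag}(e^{-0.05\mu T},\,1)\qquad\text{or}\qquad\operatorname{diag}(e^{0.05\mu T},\,e^{-0.95\mu T}).$$

These matrices, for $T\ge0$, form a connected set. Lemma 12, applied on $E$ with $e=e_3$, gives $Z\in\mathcal S_0$ with $Z_{33}=0$. Now let

$$Y=Z\operatorname{diag}\big(e^{-0.05\mu T},\,e^{(1-\mu)T},\,1\big)\in\mathcal S_0,$$

where the second factor comes from resting with $V=e_3e_3^\top$.

Both the trace and the determinant of $Y_E$ are $O(e^{-0.05\mu T})$. Its spectral radius $b_Y$ is therefore $O(e^{-0.025\mu T})$, while $a_Y:=Y_{22}=O(e^{(1-\mu)T})$. Since $1-\mu=0.0199<0.025\mu$, we can fix $T$ so that

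$$b_Y<1,\qquad a_Yb_Y<1.\tag{8.2}$$

**Step 4: sending $e_2$ into $E$.** Resting at $R_0$ with $V=0$ makes $\|X_E\|/a$ arbitrarily small. To make it large, take $V=vv^\top$ with $v=(0.2,\ 0,\ \sqrt{0.96})$, and rest at the planar point where $\sin\theta=\mu\sqrt{0.0384}<\frac14$. By (8.1),

$$h_{11}=-0.048\mu,\quad h_{22}=-0.92\mu,\quad h_{33}=0.038\mu,\quad h_{13}^2=0.007776\mu^2 .$$

The largest eigenvalue of $h$ on $E$ is $(\sqrt{0.009625}-0.005)\mu>0.093\mu$. Also, $\sin^2(\theta/2)\le1-\frac14\sin^2\theta<0.991$. By (2.1),

$$\lambda_{\max}(H_E)-H_{22}=\lambda_{\max}(h_E)-h_{22}-\sin^2(\theta/2)>1.013\mu-0.991>0 .$$

A long rest at this point therefore makes $\|X_E\|/a$ arbitrarily large. Lemma 12, with $\mathcal G=\mathcal S$, $\mathcal C=\mathcal S_0$ and $e=e_2$, gives $P\in\mathcal S$ with $P_{22}=0$.

**Step 5: a stable loop.** The second column of $PY^j$ is $O(a_Y^j)$ and has a zero diagonal entry. Its other two columns are $O(\|Y_E^j\|)$. By (8.2), both $\|Y_E^j\|$ and $a_Y^j\|Y_E^j\|$ tend to zero as $j\to\infty$. All principal minors of $PY^j$ thus tend to zero, and so do its eigenvalues.

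Fix $j$ for which the spectral radius is less than one, and repeat the corresponding loop periodically. The period map sends a small compact neighborhood $U$ of $R_0$ into its interior. Since $\arcsin\frac14<14.5^\circ$, we may choose $U$ so that solutions starting in it keep an error angle above $165.5^\circ$.

**Step 6: return to the rigid body.** These two properties of $U$ persist under uniformly small changes of the solutions over one period. By Lemma 2, they hold for a control $M=w_0w_0^\top$ with $w_0$ piecewise constant and $|w_0|\le1$. Periodic mollification makes $w_0$ smooth, preserves its bound, and changes the flow by an arbitrarily small amount.

Undo the scaling of Step 1, and put $w(t)=w_0(\varepsilon t)$ with $\varepsilon=k_P/k_D$. Then $\dot w$ is bounded uniformly for small $\varepsilon$, so (4.5) holds on $\mathcal B$ with $\rho=O(\varepsilon)$. By Gronwall's inequality, for small $\varepsilon$, every solution starting with $(Q,\eta)\in U\times\mathcal B$ returns to that set after each period, and the angle of $Q$ stays above $165.5^\circ$. Since $R$ is within $O(\varepsilon)$ of $Q$, the interior of $U\times\mathcal B$ provides the required open set. ∎
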